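\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\UC}{\mathrm{UC}}
\newcommand{\BA}{\mathrm{BA}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}

\title{\bfseries Every Three-Variable First-Order Tournament Solution\\ Has Subquadratic Quantum Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
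Quantum queries bring the cost of some tournament solutions on $N$ vertices far
below the classical $\Theta(N^2)$, and give no asymptotic gain for others. We
prove a general sufficient condition for a subquadratic algorithm. Every
tournament solution defined by a fixed first-order formula with three variables
and quantifier depth $d$ can be computed with $\tilde O(N^{2-4^{-d}})$ quantum
queries, and the same holds on arbitrary directed graphs. Three is the exact
threshold: some four-variable solution needs $\Omega(N^2/\log N)$ queries. With
three variables, the saving in the exponent must in general decay exponentially
in $d$. The upper bound comes from a composition theorem for Boolean matrix
products. Through a quantum sparsification lemma, we also prove a composition
theorem for arbitrary constant-width DNFs with shared inputs. In addition, we
show that the iterated uncovered set can be computed with $O(N^{1.99})$ queries,
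that the Banks set needs $\Theta(N^2)$, and that $\tilde O(N^{7/4})$
adjacency-matrix queries suffice for the diameter, radius and girth of a
directed graph whose arc lengths come from a fixed finite set of positive
numbers.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a \emph{tournament} on $N$ vertices, each pair of vertices has a winner,
recorded as an arc. A \emph{tournament solution} is a rule that selects a
nonempty set of best vertices~\cite{Las97,BBH16}. When comparisons are
expensive, the natural cost of a rule is the number of arcs that must be
queried to evaluate it. Classically this cost hardly distinguishes between
rules, since Maiti and Dey~\cite{MD24} proved an $\Omega(N^2)$ lower bound for
most of the standard ones.

Arora and Kumar~\cite{AK26} found that quantum queries do distinguish them. The
top cycle takes $\tilde\Theta(N)$ quantum queries, whereas the Copeland set
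still takes $\Theta(N^2)$. For the uncovered set they obtained
$\Omega(N^{3/2})$ and the trivial upper bound. They trace the hardness of the
Copeland set to counting. This raises a structural question:
\begin{center}
\emph{Can one tell from the definition of a rule that it has a subquadratic
quantum algorithm?}
\end{center}

First-order logic is the standard language for definitions that search but do
not count. Its quantifiers can be evaluated by Grover search, but that does not
answer the question. With $d$ nested quantifiers, finding all winners in this
way costs about $N^{1+d/2}$ queries, which is no saving even for $d=2$. We show
that what guarantees a polynomial saving is a bound on the \emph{number of
variables}, however often they are requantified. Three variables always give a
saving, and four do not.

\subsection{Results in this paper}

Table~\ref{tab:results} lists our bounds. We write $Q(\cdot)$ for bounded-error
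quantum query complexity, and $\tilde O$ suppresses polylogarithmic factors.
Formulas are fixed, and implied constants may depend on them. All bounds
concern queries; we make no claims about running time.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
Problem & Quantum queries & Result\\
\midrule
Every three-variable solution of depth $d$ & $\tilde O(N^{2-4^{-d}})$ & Thm.~\ref{thm:three}\\
Some three-variable solution of depth $\le d$ ($d$ large) & $\Omega(N^{2-2^{-\Omega(d)}})$ & Thm.~\ref{thm:depth}\\
Some four-variable solution & $\Omega(N^2/\log N)$ & Thm.~\ref{thm:four}\\
Set of $k$-kings ($k\ge2$ fixed) & $O(N^{2-1/(8k^2)})$ & Cor.~\ref{cor:kings}\\
Iterated uncovered set & $O(N^{1.99})$ & Thm.~\ref{thm:iterated}\\
Banks set & $\Theta(N^2)$ & Thm.~\ref{thm:banks}\\
Diameter, radius, directed girth ($O(1)$ positive lengths) & $\tilde O(N^{7/4})$ & Thm.~\ref{thm:diameter}\\
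\bottomrule
\end{tabular}
\caption{Bounds proved in this paper, for inputs with $N$ vertices.}
\label{tab:results}
\end{table}

Our main result is the first row, and the next two rows mark its limits.
Counting cannot be added either: the Copeland set is defined with three
variables and one comparison of cardinalities, and it needs $\Omega(N^2)$
queries~\cite{AK26}. In fact we prove a closure property. If a graph problem
has an $O(N^{2-\varepsilon})$-query algorithm, then it keeps a polynomial saving
when it is applied to any graph that is defined from the input with three
variables (Theorem~\ref{thm:transfer}).

The reason is that a quantifier in a three-variable formula amounts to a few
Boolean matrix products. For $N\times N$ Boolean matrices $A,B$ and any function
$f$ with $Q(f)\le q$, where $q\ge1$, we compute $f(AB)$ with
\[
  O\bigl(N^{3/2}q^{1/4}\log N\bigr)
\]
queries to $A$ and $B$ (Theorem~\ref{thm:product}). Evaluating entries of $AB$
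on demand costs $q\sqrt N$, which is useless once $q\ge N^{3/2}$. The new bound
preserves every polynomial saving, so it can be iterated.

This phenomenon does not depend on matrices. For every fixed $k$ there is a
$c_k>0$ such that, for arbitrary DNFs $g_1,\dots,g_m$ of width $k$ on the same
$n$ variables,
\[
  Q\bigl(f(g_1,\dots,g_m)\bigr)=O\bigl(n^{1-c_k}q^{c_k}\log m\bigr)
\]
(Theorem~\ref{thm:composition}). The proof rests on a \emph{quantum
sparsification lemma}: after $O((n/h)\log m)$ queries, all $m$ DNFs can be
replaced by DNFs with $h^{O(1)}$ terms each. This extends the existence of a
polynomial saving to blocks of quantifiers and to relations of any fixed arity
(Corollary~\ref{cor:arity}).

The last three rows concern problems whose definitions use unbounded iteration
or quantification over sets. The iterated uncovered set has a subquadratic
algorithm although its number of elimination rounds is unbounded. The Banks set
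has none, although its definition mentions no scores. The diameter, which is the
least $k$ for which every vertex is a $k$-king, has an algorithm whose exponent
does not depend on $k$. We do not claim that the exponents for $k$-kings, the
iterated uncovered set or the diameter are optimal.

\subsection{Related work}

\paragraph{Composition with shared inputs:}
Childs, Kimmel and Kothari~\cite{CKK12} evaluate read-many formulas by first
searching among the variables that occur most often. Bun, Kothari and
Thaler~\cite{BKT21} developed this idea into the bound
$\tilde O(\sqrt{nQ(f)})$ for $f$ applied to conjunctions of $n$ shared
variables. They iterated it to handle constant-depth circuits with $O(n)$ gates,
and asked for an extension to larger classes of inner functions. Up to negation,
their theorem concerns DNFs of width one; Theorem~\ref{thm:composition} treats
every constant width. Their circuit bound does not cover three-variable
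formulas, because a single matrix product already has $N^3$ gates on $2N^2$
inputs.

\paragraph{Boolean matrix products and DNFs:}
One DNF of constant width $k$ can be evaluated with $O(n^{k/(k+1)})$
queries~\cite{Amb07}, and this was recently improved for $k=2$~\cite{CGK26}.
Gilani, Le Gall and Zhou~\cite{GLZ26} verify a Boolean matrix product, and test
for diameter at most two, with $\tilde O(N^{17/12})$ queries. Their treatment of
heavy indices, one coordinate at a time, is the closest precedent for
Section~\ref{sec:product}, where the outer function is arbitrary. The degree
rule in that section also resembles the container algorithm of Kleitman and
Winston~\cite{KW82}.

\paragraph{Distances and cycles:}
Searching over all sources with a quantum shortest-path algorithm gives the
diameter in $\tilde O(N^2)$ adjacency-matrix queries, and connectivity gives an
$\Omega(N^{3/2})$ lower bound~\cite{DHHM06}. For adjacency lists with $m$ edges,
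Weso{\l}owski and Bao~\cite{WB25} obtain $\tilde O(N\sqrt m)$. A recent
preprint~\cite[Conjecture~71]{MWC26} states a hardness conjecture for directed
cycles, and shows that it would exclude every $O(N^{2-\delta})$-query algorithm
for the minimum-weight directed cycle with weights in $\{M,M+1\}$.
Theorem~\ref{thm:diameter} gives such an algorithm in the adjacency-matrix
model.

\paragraph{Techniques:}
We obtain quantum algorithms from weighted decision trees, following Lin and
Lin~\cite{LL16}, Beigi and Taghavi~\cite{BT20}, and Cornelissen, Mande and
Patro~\cite{CMP22}. Our sunflower procedure adapts the branching and the
counting in the classical sparsification lemma of Impagliazzo, Paturi and
Zane~\cite{IPZ01}. The sampling step before it uses a minimal-fragment argument
in the style of Park and Pham~\cite{PP24}. The translation of three-variable
logic into matrix operations is classical; see~\cite{TG87}.

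\section{Preliminaries}\label{sec:prelims}

\subsection{Tournament solutions and formulas}

Let $T$ be a tournament on a set $V$ of $N$ vertices. The notation $u\to v$
means that $u$ beats $v$, and $T[X]$ is the subtournament induced by $X$. We put
$[n]=\{1,\dots,n\}$.

\begin{definition}
\leavevmode
\begin{itemize}
\item A \emph{$k$-king} is a vertex from which every vertex is at distance at
most $k$. The \emph{uncovered set} $\UC(T)$ consists of the $2$-kings.
\item Let $X_0=V$ and $X_{i+1}=\UC(T[X_i])$. The limit $X_N$ of this decreasing
sequence is the \emph{iterated uncovered set} $\UC^\infty(T)$.
\item The \emph{Banks set} $\BA(T)$ consists of the top vertices of the
inclusion-maximal transitive subtournaments of $T$.
\end{itemize}
\end{definition}

A \emph{formula} is built from atoms $u\to v$ and $u=v$ using Boolean
connectives and the quantifiers $\exists,\forall$ over vertices. It has
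\emph{$k$ variables} if it uses at most $k$ variable names, each of which may be
quantified many times. Its \emph{depth} is the maximum nesting of quantifiers. A
formula with one free variable \emph{defines} the set of vertices that satisfy
it. A \emph{$k$-variable solution} is a tournament solution defined by a fixed
formula with $k$ variables.

We call our three variables $u,v,w$, and substitute into a formula by permuting
these names. If the free variables of $\varphi$ are among $u,v$, its
\emph{table} $M_\varphi$ is the $N\times N$ matrix of its truth values.

\begin{example}\label{ex:distance}
Let $\delta_1(u,v)$ be $(u=v)\vee(u\to v)$, and for $k\ge2$ let
\[
  \delta_k(u,v)=\exists w\,\bigl(\delta_{\lceil k/2\rceil}(u,w)\wedge
  \delta_{\lfloor k/2\rfloor}(w,v)\bigr).
\]
This three-variable formula has depth $\lceil\log_2k\rceil$ and says that $v$ is
at distance at most $k$ from $u$. Hence $\forall v\,\delta_k(u,v)$ defines the
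$k$-kings.
\end{example}

\paragraph{Quantum query model.}
Algorithms query the bits of an input $x\in\{0,1\}^n$ in superposition and must
succeed with probability at least $2/3$. A directed graph is given by its
adjacency matrix. Functions may be partial and may have any finite range, so a
majority vote raises the success probability to $0.99$ at constant-factor cost.
An algorithm that exceeds its stated query bound is stopped. We use the
following lower bounds.

\begin{fact}\label{fact:lower}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The parity of $n$ bits requires $\Omega(n)$ queries~\cite{BBCMW01}.
\item Let $s=2^\ell$. Deciding whether a map $[2s-2]\to\{0,1\}^\ell$ is
surjective requires $\Omega(s)$ queries to the bits of its values~\cite{BM12}.
\item There is a $c>0$ such that, for every sufficiently large fixed $e$, some
functions of $n$ bits require $\Omega(n^{1-2^{-ce}})$ queries and have circuits
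of depth $e$ with $O(n)$ unbounded fan-in AND and OR gates, with negations
allowed~\cite{CKK12} (see~\cite[Theorem~4]{BKT21}).
\item Computing a Boolean function $f$ on $M$ independent inputs requires
$\Omega(M\,Q(f))$ queries~\cite{LR13}.
\end{enumerate}
\end{fact}

\subsection{Priced procedures and the adversary framework}

Our algorithms rely on the dual form of the adversary bound.

\begin{theorem}[\cite{LMRSS11}]\label{thm:adversary}
Let $f$ be a function on $D\subseteq\{0,1\}^n$. Suppose that vectors
$\va_{x,i},\vb_{x,i}$ satisfy
\[
  \sum_{i:\,x_i\ne y_i}\langle\va_{x,i},\vb_{y,i}\rangle=1
  \qquad\text{whenever }f(x)\ne f(y),
\]
and that $\sum_i\|\va_{x,i}\|^2$ and $\sum_i\|\vb_{x,i}\|^2$ are at most $C$ for
all $x\in D$. Then $Q(f)=O(C)$.
\end{theorem}

\begin{definition}
A \emph{priced procedure} is a deterministic procedure that accesses its input
only through adaptively chosen \emph{tests}. A test evaluates a Boolean function
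of a set $B$ of input bits, at a \emph{price} $\rho>0$ chosen by the procedure.
It costs $|B|\rho$ if the answer is $0$, and $|B|/\rho$ if the answer is $1$.
\end{definition}

The next lemma is a variant of the weighted decision-tree bounds
in~\cite{BT20,CMP22}.

\begin{lemma}\label{lem:priced}
If a priced procedure halts with total cost at most $C$ on every $x\in D$, then
its output can be computed on $D$ with $O(C)$ quantum queries.
\end{lemma}

\begin{proof}
View the procedure as a tree whose node $\nu$ tests a function $g_\nu$ of the
bits in $B_\nu$ at price $\rho_\nu$. Put $c_\nu(x)=\rho_\nu$ if $g_\nu(x)=0$,
and $c_\nu(x)=1/\rho_\nu$ otherwise. Let $x_{\nu,i}$ be the restriction of $x$
to $\{j\in B_\nu:j<i\}$. Define
\[
  \va_{x,i}=\sum_\nu\sqrt{c_\nu(x)}\,|\nu,x_{\nu,i},g_\nu(x)\rangle,\qquad
  \vb_{x,i}=\sum_\nu\sqrt{c_\nu(x)}\,|\nu,x_{\nu,i},1-g_\nu(x)\rangle,
\]
where the sums range over the nodes on the path of $x$ with $i\in B_\nu$. Both
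sums of squared norms equal the cost on $x$. If $x$ and $y$ have different
outputs, the only contribution to the sum in Theorem~\ref{thm:adversary} comes
from the node $\nu$ where their paths separate and the first $i\in B_\nu$ with
$x_i\ne y_i$. It equals $\sqrt{c_\nu(x)c_\nu(y)}=1$.
\end{proof}

For example, a procedure that reads at most $n$ bits and sees at most $G$ ones
costs at most $2\sqrt{nG}$ at price $\sqrt{G/n}$.

\section{Functions of a Boolean Matrix Product}\label{sec:product}

In this section we show that a subquadratic number of queries makes every entry
of a Boolean product cheap to evaluate. Here
$(AB)_{ij}=\bigvee_l(A_{il}\wedge B_{lj})$, and the input consists of the
$n=2N^2$ bits of $A$ and $B$.

\begin{lemma}\label{lem:product}
For every integer $h\ge1$, there is a priced procedure of cost
$O((n/h)\log N)$ that outputs, for each entry of $AB$, either its value or a list
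of at most $8h^6$ conjunctions of at most two input bits whose disjunction
equals its value.
\end{lemma}

\begin{proof}
The entry $(i,j)$ starts with one term $A_{il}\wedge B_{lj}$ for each
\emph{middle index} $l$. We simplify the terms whenever a bit is read. A term
containing a known zero is deleted. A term with two known ones \emph{settles}
its entry, and all terms of that entry are deleted. Every remaining term has
either two unread bits and is called \emph{long}, or one unread bit and is
called a \emph{short} term of that bit. An entry is \emph{large} if it has more
than $8h^6$ terms. The procedure works in phases until no large entry remains.

\emph{A phase.} Let $H$ be the set of entries that are large at the start of the
phase, let $\mu=|H|$, and put $a=\lceil\mu h^2/n\rceil$. During the phase we
count only the terms of entries in $H$. For $l=1,\dots,N$ in turn, apply the
following rules to the unread bits $A_{il}$ and $B_{lj}$ ($i,j\in[N]$) until
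neither applies.
\begin{enumerate}[label=(R\arabic*)]
\item If one of these bits has at least $a$ short terms, read it.
\item Otherwise, if one of them lies in at least $ah^2$ long terms, read it.
\end{enumerate}

\emph{Cost.} Each one found by (R1) settles at least $a$ entries of $H$, so
there are at most $\mu/a\le n/h^2$ such ones.

Each one found by (R2) gives a new short term to at least $ah^2$ different bits,
and at most one to each bit. While $l$ is being processed, an entry can be
settled only through its term with middle index $l$. Thus an unread bit with
middle index $l$ loses no short terms during this time. Since (R2) is used only
when all these bits have fewer than $a$ short terms, each bit receives at most
$a$ short terms from (R2). Therefore (R2) finds at most $na/(ah^2)=n/h^2$ ones.

At most $n$ bits are read, so at price $1/h$ the phase costs at most $3n/h$.

\emph{Progress.} At the end of the phase, each unread bit lies in fewer than
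$a+ah^2$ terms. The entries of $H$ therefore have at most
\[
  2nah^2\le2\mu h^4+2nh^2
\]
terms in total. If $\mu\ge n/h^4$, this is at most $4\mu h^6$, so at most
$\mu/2$ entries are still large. We then start the next phase.

If $\mu<n/h^4$, then $a=1$ and at most $2nh^2$ terms remain in $H$. Test them at
price $h^{-3}$, leaving an entry as soon as one of its terms is true. This
determines every entry of $H$, and it costs at most
$2(2nh^2\cdot h^{-3}+\mu h^3)\le6n/h$. The procedure then stops. Altogether
there are $O(\log N)$ phases.
\end{proof}

\begin{theorem}\label{thm:product}
Let $f$ be a function of an $N\times N$ Boolean matrix with $Q(f)\le q$, where
$q\ge1$. Then $f(AB)$ can be computed with $O(N^{3/2}q^{1/4}\log N)$ quantum
queries to $A$ and $B$.
\end{theorem}

\begin{proof}
We may assume $q\le n$. Apply Lemmas~\ref{lem:product} and~\ref{lem:priced} with
$h=\lceil(n/q)^{1/4}\rceil$. Grover search over its list now evaluates any entry
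of $AB$, with error at most $N^{-10}$, using $O(h^3\log N)$ queries. Use this
subroutine coherently to answer the queries of an algorithm for $f$. The total is
$O((n/h+qh^3)\log N)=O(n^{3/4}q^{1/4}\log N)$.
\end{proof}

\section{Three-Variable Solutions}\label{sec:three}

We now prove the main theorem. We then show that the bound on the number of
variables and the exponential dependence on the depth are both necessary.

\subsection{Upper bound}

\begin{lemma}\label{lem:normal}
Let $\varphi(u,v)$ be a three-variable formula of depth at most $d$, where
$d\ge1$. Then $M_\varphi$ is a fixed entrywise Boolean combination of finitely
many products $M_\alpha M_\beta$, where $\alpha$ and $\beta$ are three-variable
formulas of depth at most $d-1$.
\end{lemma}

\begin{proof}
The formula $\varphi$ is a Boolean combination of atoms and existentially
quantified formulas. By permuting names, each of the latter can be written as
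$\exists w\,\psi$. In turn, $\psi$ is a Boolean combination of atoms and
quantified formulas of depth at most $d-1$. Each of these has at most two free
variables, since a quantifier binds one of the three names. Writing $\psi$ in
disjunctive normal form and grouping the factors gives
\[
  \exists w\,\psi\ \equiv\ \bigvee_j\Bigl(\gamma_j(u,v)\wedge
  \exists w\,\bigl(\alpha_j(u,w)\wedge\beta_j(w,v)\bigr)\Bigr),
\]
where $\alpha_j,\beta_j,\gamma_j$ have depth at most $d-1$. The inner quantified
formula has table $M_{\alpha_j}M_{\beta_j}$. The tables of the $\gamma_j$ and of
the atoms are products too, with the identity matrix $M_{u=v}$ as second factor.
\end{proof}

\begin{theorem}\label{thm:transfer}
Fix three-variable formulas $\varphi_1(u,v),\dots,\varphi_r(u,v)$ of depth at
most $d$. Let $f$ be a function of $r$ Boolean $N\times N$ matrices with
$Q(f)=\tilde O(N^{2-\varepsilon})$, where $0<\varepsilon\le2$. On directed
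graphs with $N$ vertices, $f(M_{\varphi_1},\dots,M_{\varphi_r})$ can be computed
with $\tilde O(N^{2-\varepsilon/4^d})$ quantum queries.
\end{theorem}

\begin{proof}
We use induction on $d$. If $d=0$, each table entry takes $O(1)$ queries.

For $d\ge1$, collect the $O(1)$ products that Lemma~\ref{lem:normal} gives for
$\varphi_1,\dots,\varphi_r$. Place their first factors along the diagonal of a
block matrix $A$, and their second factors along the diagonal of $B$. These
matrices have dimension $O(N)$, and each entry of each $M_{\varphi_j}$ depends
on $O(1)$ entries of $AB$. By Theorem~\ref{thm:product}, the desired value is a
function of the factors with quantum query complexity
\[
  \tilde O\bigl(N^{3/2+(2-\varepsilon)/4}\bigr)=\tilde O\bigl(N^{2-\varepsilon/4}\bigr).
\]
The factors are tables of formulas of depth at most $d-1$, so the induction
hypothesis applies with $\varepsilon/4$.
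\end{proof}

\begin{theorem}\label{thm:three}
On directed graphs with $N$ vertices, the set defined by a fixed three-variable
formula of depth $d$ can be computed with $\tilde O(N^{2-4^{-d}})$ quantum
queries. In particular, this holds for every three-variable tournament solution
of depth $d$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:transfer} with $\varepsilon=1$ to the function $f$ that
returns the diagonal of a matrix.
\end{proof}

\begin{corollary}\label{cor:kings}
For every fixed $k\ge2$, the set of $k$-kings can be computed with
$O(N^{2-1/(8k^2)})$ quantum queries.
\end{corollary}

\begin{proof}
The $k$-kings index the all-one rows of $M_{\delta_k}$
(Example~\ref{ex:distance}). Grover search finds the all-one rows of a matrix
with $\tilde O(N^{3/2})$ queries. Apply Theorem~\ref{thm:transfer} with
$\varepsilon=1/2$. The strict inequality $4^{\lceil\log_2k\rceil}<4k^2$ absorbs
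the logarithmic factors.
\end{proof}

\subsection{Lower bounds}

Our constructions use several classes of vertices. The following gadget lets a
formula recognize them from the arcs alone.

\begin{lemma}\label{lem:colours}
For every $r$ there are three-variable formulas $\chi_1,\dots,\chi_r$ of depth
$O(r)$ with the following property. Any tournament with distinguished vertex
sets $U_1,\dots,U_r$ can be extended by $2r+4$ vertices so that $\chi_i$ defines
$U_i$ for every $i$. The new arcs depend only on the sets $U_i$.
\end{lemma}

\begin{proof}
Add vertices $p_i$ and $m_i$ for $i\in[r+2]$. Let $p_i$ beat exactly
$m_i,p_1,\dots,p_{i-1}$, and let $m_j\to m_i$ for $j<i$. An old vertex beats
$m_i$ exactly when $i\le r$ and it lies in $U_i$.

Fix $i\le r$ and delete $p_1,\dots,p_{i-1}$. In what remains, $p_i$ is the only
vertex of out-degree one. Indeed, each $p_j$ with $j>i$ beats $p_i$ and $m_j$,
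while each $m_j$ and each old vertex beats at least two of
$p_r,p_{r+1},p_{r+2}$. Having exactly one out-neighbour outside a definable set
can be expressed with three variables and two further quantifiers. By induction,
$p_i$ and its remaining out-neighbour $m_i$ are definable with three variables
and depth $O(i)$. Finally, $U_i$ is the set of in-neighbours of $m_i$ other than
$p_i,m_1,\dots,m_{i-1}$.
\end{proof}

Below, a formula $\varphi(u)$ will define a possibly empty subset of one class
$I$. To obtain a tournament solution, replace it by
$\varphi(u)\vee\neg\exists u\,\varphi(u)$. This adds no variable and increases
the depth by one. On our instances the new set determines the old one, because
$I\ne V$. Arcs that we do not specify are fixed arbitrarily.

\begin{theorem}\label{thm:four}
Some four-variable tournament solution has quantum query complexity
$\Omega(N^2/\log N)$.
\end{theorem}

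\begin{proof}
Let $s=2^\ell$ be the largest power of two with $s\ell\le N/20$, so that
$s=\Theta(N/\log N)$.

\emph{Construction.} Take disjoint classes $J=[2s-2]$, $Y=\{0,1\}^\ell$,
$W=J\times[\ell]$ and $I$, and attach the gadget of Lemma~\ref{lem:colours}.
Choose $|I|=\Theta(N)$ so that there are $N$ vertices. The input is a map
$f_i\colon J\to Y$ for each $i\in I$. A vertex $(j,b)\in W$ is beaten by
\begin{itemize}
\item $i\in I$ if and only if bit $b$ of $f_i(j)$ is $1$;
\item $y\in Y$ if and only if bit $b$ of $y$ is $1$;
\item $j'\in J$ if and only if $j'=j$.
\end{itemize}

\emph{Correctness.} The formula
\[
  i\in I\ \wedge\ \forall y\in Y\ \exists j\in J\ \forall w\in W\
  \Bigl((j\to w)\Rightarrow\bigl((i\to w)\Leftrightarrow(y\to w)\bigr)\Bigr)
\]
says that $f_i$ is surjective. It has four variables, since the formulas for the
classes can reuse three of the names. Each arc depends on at most one input bit.
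By Fact~\ref{fact:lower}(b) and~(d), computing the defined set takes
$\Omega(|I|s)=\Omega(N^2/\log N)$ queries.
\end{proof}

\begin{theorem}\label{thm:depth}
There is a $c'>0$ such that, for every sufficiently large $d$, some
three-variable tournament solution of depth at most $d$ has quantum query
complexity $\Omega(N^{2-2^{-c'd}})$.
\end{theorem}

\begin{proof}
Take a circuit from Fact~\ref{fact:lower}(c) and rewrite it with NOR gates only.
It then has $O(n)$ gates and depth at most some $e'=O(e)$. Let $L_0$ be the set
of its inputs, $L_j$ the set of its gates of depth $j$, and $Z$ the singleton
containing its output gate.

\emph{Construction.} The tournament has a vertex for each node of the circuit, a
further class $I$, and the gadget of Lemma~\ref{lem:colours} for
$I,Z,L_0,\dots,L_{e'}$. We take $n$ and $|I|$ to be $\Theta(N)$. A node beats a
node of an earlier layer exactly when the latter is one of its inputs. Each
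$i\in I$ holds its own $n$-bit string, and beats those nodes of $L_0$ at which
this string is $1$.

\emph{Correctness.} Define
\begin{align*}
  \val_0(u,v)&=(v\in L_0)\wedge(u\to v),\\
  \val_j(u,v)&=\val_{j-1}(u,v)\vee\Bigl((v\in L_j)\wedge
     \neg\exists w\,\bigl((v\to w)\wedge\val_{j-1}(u,w)\bigr)\Bigr).
\end{align*}
For $u\in I$, induction shows that $\val_j(u,v)$ holds exactly when $v$ is a node
of depth at most $j$ that has value $1$ on the string of $u$. Hence
\[
  (u\in I)\wedge\exists v\,\bigl((v\in Z)\wedge\val_{e'}(u,v)\bigr)
\]
defines the vertices whose strings are accepted. This formula has three variables
and depth $O(e)$. By Fact~\ref{fact:lower}(c) and~(d), computing its set takes
$\Omega(N^{2-2^{-ce}})$ queries. Take $e$ to be a sufficiently small constant
multiple of $d$.
\end{proof}

\section{A Quantum Sparsification Lemma}\label{sec:sparse}

In this section we replace matrix products by arbitrary DNFs of a fixed width
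$k$. By appending the complement of the input, which doubles $n$, we may assume
that no variable is negated. A \emph{term} is then a set $P\subseteq[n]$ with
$|P|\le k$. It is \emph{true} if it is contained in $X=\{i:x_i=1\}$. A DNF is a
family of terms, and it is true if one of its terms is.

The proof has two steps. Random sampling leaves each DNF with few true terms. A
priced procedure then discards almost all of the false terms.

\subsection{Sampling}

For a family $\cG$ and a set $S\subseteq X$, let $\cG/S$ consist of the
inclusion-minimal sets among $\{P\setminus S:P\in\cG\}$. It has the same truth
value as $\cG$.

\begin{lemma}\label{lem:sample}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $h\ge2$, and let $S$ contain each element of $X$ independently with
probability $1/h$. The expected number of true terms of $\cG/S$ is at most $h^k$.
\item If $S\subseteq S'\subseteq X$, then $\cG/S'$ has no more true terms than
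$\cG/S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $Z\subseteq X$ that contains a term of $\cG$, fix one such term
$P_Z$. Suppose that $P$ is a true term of $\cG/S$, and put $Z=S\cup P$. Then
$P_Z$ exists and $P_Z\setminus S\subseteq P$. Minimality forces equality, so
$P\subseteq P_Z$. The pair $(Z,P)$ determines $S=Z\setminus P$. If $\pi$ denotes
the sampling distribution, then $\pi(S)=\pi(Z)(h-1)^{|P|}$. The expectation is
therefore at most
\[
  \sum_Z\pi(Z)\sum_{P\subseteq P_Z}(h-1)^{|P|}=\sum_Z\pi(Z)\,h^{|P_Z|}\le h^k.
\]

(b) Let $P_0\setminus S'$ be a true term of $\cG/S'$, where $P_0\in\cG$. The true
set $P_0\setminus S$ contains some $P\in\cG/S$, and minimality gives
$P\setminus S'=P_0\setminus S'$. So every true term of $\cG/S'$ is the image of a
true term of $\cG/S$ under $P\mapsto P\setminus S'$.
\end{proof}

\subsection{Discarding false terms}

A \emph{sunflower} with $\theta\ge2$ petals is a family of distinct sets
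$K\cup P_1,\dots,K\cup P_\theta$ of equal size in which $K,P_1,\dots,P_\theta$ are
pairwise disjoint. The set $K$ is its \emph{kernel}, and the $P_i$, which are
nonempty, are its \emph{petals}. Erd\H{o}s and Rado~\cite{ER60} proved that every
family of more than $j!(\theta-1)^j$ sets of size $j$ contains such a sunflower.

The point of the next lemma is that its cost does not depend on the number of
families.

\begin{lemma}\label{lem:sunflower}
Fix $k$, and let $h\ge2$ and $t\ge1$ be integers. There are a number
$L=(ht)^{O(1)}$ and a priced procedure with the following property. The procedure
receives any finite sequence of families of terms, one at a time and possibly
chosen adaptively, each with at most $t$ true terms. For each family it returns
at most $L$ of its terms, including all the true ones. Its total cost over the
whole sequence is at most $2k^2n/h$. For $k=2$ one can take $L=O(t^6h^{12})$.
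\end{lemma}

\begin{proof}
Put $a_1=1$, and for $s\ge2$ define
\[
  \theta_s=t+(t+1)h^2a_{s-1}^2,\qquad
  \Delta_s=(s-1)!\,\theta_s^{\,s-1},\qquad
  a_s=3\Delta_sa_{s-1}.
\]
Let $L=(k+1)!\,\theta_{k+1}^{\,k}$. For fixed $k$ this is a polynomial in $h$ and
$t$. For $k=2$ we have $a_2=O(th^2)$ and $\theta_3=O(t^3h^6)$, which gives the
stated bound.

\emph{The procedure.} We keep a family $\cF$ of sets known to be false. It is
initially empty, and it is retained from one input family to the next. A set is
\emph{live} if it contains no member of $\cF$. To \emph{insert} a live false set
means to add it to $\cF$ and remove its proper supersets. Thus $\cF$ is always an
antichain, a set that is not live is false, and no set is inserted twice.

On receiving a family $\cG$, repeatedly choose a sunflower of the lowest
available \emph{level}.
\begin{itemize}
\item For $2\le s\le k$, a sunflower of level $s$ consists of $\theta_s$ members
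of $\cF$ of size $s$ and has a nonempty kernel.
\item A sunflower of level $k+1$ consists of $\theta_{k+1}$ live terms of $\cG$.
\end{itemize}
A \emph{step} at level $s$ makes its tests at price $1/(ha_{s-1})$. It first
tests whether the kernel is true. If not, it inserts the kernel. Otherwise it
tests all the petals and inserts the false ones. When no sunflower is available,
return the live terms of $\cG$. They include all true terms, and by the
Erd\H{o}s--Rado bound there are at most $L$ of them.

\emph{Properties of a step.} At level $s$, the kernel and the petals have size at
most $s-1$. They are live: for $s\le k$ they are proper subsets of members of the
antichain $\cF$, and for $s=k+1$ they are subsets of live terms. Inserting one
petal leaves the others live, because the petals are disjoint and nonempty. If
the kernel is true, each true petal gives a true member of the sunflower, so at
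most $t$ petals are true. In that case at least $\theta_s-t$ sets are inserted.
In particular, every step inserts a set.

\emph{Degrees.} For $2\le s\le k$, every variable lies at all times in at most
$\Delta_s$ members of $\cF$ of size $s$. Indeed, sets of size $s$ are inserted
only by steps of level greater than $s$. Just before such a step there is no
sunflower of level $s$. Apply the Erd\H{o}s--Rado bound to the members of size
$s$ that contain a given variable, with that variable removed. It shows that
there are at most $(s-1)!(\theta_s-1)^{s-1}\le\Delta_s-1$ of them. The step
inserts pairwise disjoint sets, so it adds at most one more.

\emph{Insertions.} For $1\le s\le k$, at most $a_sn$ sets of size at most $s$ are
ever inserted. This is clear for $s=1$, since the empty set is true. For $s\ge2$,
at most $\Delta_sn$ sets of size $s$ are in $\cF$ at any time. Such a set leaves
$\cF$ only when a smaller set is inserted, and each such insertion removes at
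most $\Delta_s$ of them. By induction the total is at most
\[
  a_{s-1}n+\Delta_sn+\Delta_sa_{s-1}n\le a_sn.
\]
In particular, the procedure terminates.

\emph{Cost.} Fix a level $s$. Each test with answer $0$ leads to the insertion of
a set of size at most $s-1$. These tests cost at most
$a_{s-1}n\cdot k/(ha_{s-1})=kn/h$ in total. Tests with answer $1$ occur only in
steps with a true kernel. There are at most $a_{s-1}n/(\theta_s-t)$ such steps,
each with at most $t+1$ such tests. They cost at most
\[
  \frac{a_{s-1}n}{\theta_s-t}\cdot(t+1)\cdot kha_{s-1}=\frac{kn}{h}.
\]
Summing over the $k$ levels gives $2k^2n/h$.
\end{proof}

\begin{theorem}[Quantum sparsification]\label{thm:sparsification}
For every fixed $k$ there is a constant $C_k$ with the following property. Let
$g_1,\dots,g_m$ be DNFs of width at most $k$ on $n$ variables, where $m\ge2$, and
let $2\le h\le n$ be an integer. There is a quantum algorithm that makes
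$O((n/h)\log m)$ queries to $x$ and, with probability at least $0.9$, outputs
DNFs $g'_1,\dots,g'_m$ of width at most $k$, with at most $h^{C_k}$ terms each,
such that $g'_j(x)=g_j(x)$ for all $j$.
\end{theorem}

\begin{proof}
Let $\cG_j$ be the family of terms of $g_j$. Draw
$\ell=\lceil\log_2(100m)\rceil$ independent subsets of $[n]$, each containing
every index independently with probability $1/h$. With probability at least
$0.99$, their union has size at most $100\ell n/h$. Read the bits in the union,
and let $S$ be the set of positions found to be $1$.

Put $t=2h^k$. By Lemma~\ref{lem:sample}(a) and Markov's inequality, a single
sample leaves more than $t$ true terms in $\cG_j$ with probability at most $1/2$.
By part~(b), the family $\cG_j/S$ has more than $t$ true terms with probability
at most $2^{-\ell}$. So with probability at least $0.99$, all $m$ families
$\cG_j/S$ satisfy the hypothesis of Lemma~\ref{lem:sunflower}. Apply that lemma
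to them, and simulate its procedure by Lemma~\ref{lem:priced}, where $D$ is the
set of inputs on which the hypothesis holds.
\end{proof}

\subsection{Composition}

\begin{theorem}\label{thm:composition}
For every fixed $k$ there is a $c_k>0$ with the following property. If
$g_1,\dots,g_m$ are DNFs of width at most $k$ on $n$ variables, where $m\ge2$,
and $Q(f)\le q$, where $q\ge1$, then
\[
  Q\bigl(f(g_1,\dots,g_m)\bigr)=O\bigl(n^{1-c_k}q^{c_k}\log m\bigr).
\]
\end{theorem}

\begin{proof}
Let $c_k=1/(C_k+1)$ and $h=\lfloor(n/q)^{c_k}\rfloor$. If $h<2$, read the whole
input. Otherwise apply Theorem~\ref{thm:sparsification}, and answer each query of
an algorithm for $f$ by evaluating the corresponding $g'_j$ exactly, with
$O(h^{C_k})$ queries. Since $qh^{C_k}\le n/h$, the total is $O((n/h)\log m)$.
\end{proof}

\begin{corollary}\label{cor:arity}
Let the input consist of a fixed number of relations of arity at most $r$ on
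$[N]$. Fix a sequence of definitions
\[
  R_j(\bar u)\iff\exists\bar w\ \psi_j(\bar u,\bar w)\qquad(j=1,\dots,e).
\]
Here each $R_j$ has arity at most $r$, the tuples $\bar w$ have any fixed length,
and $\psi_j$ is a quantifier-free formula in equality, the input relations and
$R_1,\dots,R_{j-1}$. If $R_e$ has arity less than $r$, then it can be computed
with $O(N^{r-\varepsilon})$ quantum queries, for some $\varepsilon>0$ that
depends on the definitions. In particular, this holds for every first-order
formula with $r+1$ variables and fewer than $r$ free variables.
\end{corollary}

\begin{proof}
Let $x^{(j)}$ be the string of $O(N^r)$ bits that lists the input relations and
$R_1,\dots,R_j$. Each bit of $x^{(j)}$ is a constant-width DNF in $x^{(j-1)}$.
The relation $R_e$ can be read from $x^{(e)}$ with $N^{r-1}$ queries. Apply
Theorem~\ref{thm:composition} for $j=e,\dots,1$. Each application turns a bound
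$O(N^{r-\varepsilon})$ into a bound $O(N^{r-\varepsilon'})$ with
$\varepsilon'>0$. For the last claim, each quantified subformula has at most $r$
free variables and can serve as one of the $R_j$.
\end{proof}

\section{Iterated Uncovered Set}\label{sec:iterated}

Theorem~\ref{thm:three} covers any fixed number of iterations of the uncovered
set. In this section we treat the limit. We use the fact that
Lemma~\ref{lem:sunflower} charges only once for all the families that arise in
the different rounds.

\begin{theorem}\label{thm:iterated}
The iterated uncovered set of an $N$-vertex tournament can be computed with
$O(N^{1.99})$ quantum queries.
\end{theorem}

\begin{proof}
Regard the input as the $n=N(N-1)$ bits $[u\to v]$. For distinct $u,v$, call $w$
a \emph{witness} for $(u,v)$ if $u\to w\to v$, or if $w=v$ and $u\to v$. For each
$w\ne u$ this condition is a term of width at most two. A vertex $u\in X_i$ lies
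in $X_{i+1}$ exactly when every pair $(u,v)$ with $v\in X_i\setminus\{u\}$ has a
witness in $X_i$.

\emph{Sampling.} Put $h=\lceil N^{1/100}\rceil$ and $t=\lceil4h\ln N\rceil$. Let
$R$ consist of $\lceil N/h\rceil$ independent uniformly random vertices. A fixed
set of more than $t$ vertices misses $R$ with probability at most
$e^{-t/h}\le N^{-4}$. The sets $X_i$ do not depend on $R$. So with probability at
least $1-1/N$,
\begin{equation}\label{eq:good}
\text{for all $i<N$, each pair with no witness in $R\cap X_i$ has at most $t$
witnesses in $X_i$.}
\end{equation}
For fixed $R$, we give a priced procedure for the tournaments that
satisfy~\eqref{eq:good}.

\emph{The procedure.} Read all arcs incident with $R$, at price $1$. This reveals
all witnesses that lie in $R$. In round $i=0,\dots,N-1$ the set $X_i$ is known.
Go through the ordered pairs $(u,v)$ of distinct vertices of $X_i$ that have no
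witness in $R\cap X_i$, and do the following.
\begin{enumerate}
\item If the pair has no list yet, pass its terms with $w\in X_i$ to the
procedure of Lemma~\ref{lem:sunflower}. This returns a list $\Lambda(u,v)$ of at
most $L$ vertices that includes all its witnesses in $X_i$. A single run of that
procedure serves all pairs and all rounds.
\item Suppose that $u$ is unmarked, and that the list is new or has lost a member
in passing from $X_{i-1}$ to $X_i$. Test, at price $N^{-1/2}$, the statement that
$\Lambda(u,v)\cap X_i$ contains no witness. If it is true, mark $u$.
\end{enumerate}
At the end of the round, remove the marked vertices.

\emph{Correctness.} A list contains all witnesses in every later $X_i$, so a
marked vertex is not in $X_{i+1}$. Conversely, suppose that $u,v\in X_i$ and
$(u,v)$ has no witness in $X_i$. If its list is not new, then $i\ge1$, and the
pair had a witness in $X_{i-1}$ because $u$ survived that round. This witness is
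on the list and has just been removed. In either case, Step~2 marks $u$ unless it
is marked already. So the round produces $X_{i+1}$.

\emph{Cost.} The initial reading and all uses of Step~1 cost $O(N^2/h)$. Step~2
tests each pair at most $L+1$ times, and each test involves at most $2L$ bits. At
most $N$ of these tests have answer $1$, since each such test marks a new vertex.
Hence Step~2 costs $O(L^2N^{3/2})$. As $L=O(t^6h^{12})=\tilde O(N^{0.18})$, the
total is $O(N^{1.99})$. Now apply Lemma~\ref{lem:priced}.
\end{proof}

\section{Banks Set}\label{sec:banks}

Here we show that quantum queries give no asymptotic gain for the Banks set. The
construction is in the style of the NP-hardness proofs in~\cite{Woe03,BFHM10},
but it lets $\Theta(N)$ candidates share one formula.

We use the standard observation that $v\in\BA(T)$ exactly when $v$ is the top
vertex of a transitive set $C$ such that no vertex beats all of $C$. A maximal
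transitive set has this property, and any maximal transitive extension of such a
set $C$ still has top vertex $v$.

\paragraph{Construction:}
Let $\Phi$ be a CNF with $O(n)$ clauses in the variables
$x_1,\dots,x_n,y_1,\dots,y_n$ that expresses $y_1=x_1$,
$y_j=y_{j-1}\oplus x_j$ for $j\ge2$, and $y_n=1$. An assignment to $x$ extends to
a satisfying assignment exactly when it has odd weight.

The input consists of $x^{(1)},\dots,x^{(n)}\in\{0,1\}^n$. For each variable $z$
of $\Phi$, the tournament has three \emph{choice vertices} $z,\bar z,e_z$ and a
\emph{constraint vertex} $d_z$. Each clause is a further constraint vertex. There
are also vertices $v_i$ and $o_i$ for $i\in[n]$. The arcs are as follows.
\begin{enumerate}[label=(B\arabic*)]
\item Each triple $\{z,\bar z,e_z\}$ is a directed cycle. The triples are
linearly ordered, and earlier triples beat later ones.
\item A clause loses to its literals, and $d_z$ loses to $e_z$. Apart from this,
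constraint vertices beat all other kinds of vertices. Arcs between constraint
vertices are fixed arbitrarily.
\item For $i<j$ we have $v_i\to v_j$ and $o_i\to o_j$. We have $o_i\to v_j$
exactly when $j<i$.
\item Each $o_i$ beats all choice vertices.
\item The vertex $v_i$ loses to those literals of $x_1,\dots,x_n$ that are false
under $x^{(i)}$, and beats all other choice vertices.
\end{enumerate}
Take $n=\Theta(N)$, and pad to $N$ vertices with vertices that lose to all of the
above. Each arc depends on at most one input bit.

\begin{lemma}\label{lem:banks}
We have $v_i\in\BA(T)$ if and only if $x^{(i)}$ has odd weight.
\end{lemma}

\begin{proof}
Suppose that $x^{(i)}$ extends to a satisfying assignment. Let $C$ consist of
$v_i$, $o_i$, all vertices $e_z$, and all true literals. It meets each triple in
two vertices, so it is transitive with top vertex $v_i$. Every constraint vertex
loses to a member of $C$. Any other vertex that beats $v_i$ is a false literal,
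some $v_j$ with $j<i$, or some $o_j$ with $j>i$. All of these lose to $o_i$. Thus
no vertex beats all of $C$.

Conversely, let $C$ be transitive with top vertex $v_i$, and suppose that no
vertex beats all of $C$. Constraint vertices beat $v_i$, so they lie outside $C$.
Each of them loses to a member of $C$, which by (B2) is a choice vertex. Hence
$C$ contains every $e_z$ and a literal of every clause. By transitivity it does
not contain both $z$ and $\bar z$. By (B5), its literals of $x_1,\dots,x_n$ agree
with $x^{(i)}$. Therefore $x^{(i)}$ extends to a satisfying assignment.
\end{proof}

\begin{theorem}\label{thm:banks}
The quantum query complexity of the Banks set is $\Theta(N^2)$.
\end{theorem}

\begin{proof}
The upper bound is trivial. By Lemma~\ref{lem:banks}, the parity of
$|\BA(T)\cap\{v_1,\dots,v_n\}|$ is the parity of all $n^2$ input bits. Apply
Fact~\ref{fact:lower}(a).
\end{proof}

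\section{Diameter, Radius and Girth}\label{sec:diameter}

The saving in Corollary~\ref{cor:kings} vanishes as $k$ grows. We now show that
this loss is avoidable if we only ask whether all vertices, or some vertex, are
$k$-kings. The idea is that shortest-path computations from a few random sources
already read most of the bits needed by the other sources.

We first prove a form of variable-time search~\cite{Amb10} for decision trees.

\begin{lemma}\label{lem:forest}
Consider finitely many decision trees with Boolean outputs on $n\ge2$ bits.
Suppose that each reads every bit at most once, and sees at most $G\ge1$ ones, on
every path. On inputs on which the trees make at most $K$ queries in total, one
can decide whether some tree accepts with $O(\sqrt{GK\log n})$ quantum queries.
\end{lemma}

\begin{proof}
For a node $\nu$ that makes the $j$th query on its path, put
\[
  \alpha_\nu(0)=1/j,\qquad\alpha_\nu(1)=1/G,\qquad
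  \beta_\nu(0)=G,\qquad\beta_\nu(1)=j.
\]
Let $\lambda>0$. For an accepted input $x$, choose one accepting tree and let
$\va_{x,i}=\lambda\sum_\nu\sqrt{\alpha_\nu(x_i)}\,|\nu\rangle$, summing over the
nodes on the path of $x$ in this tree that read bit $i$. For a rejected input
$y$, let $\va_{y,i}=\lambda^{-1}\sum_\nu\sqrt{\beta_\nu(y_i)}\,|\nu\rangle$,
summing over such nodes in all the trees. Take $\vb=\va$.

The paths of $x$ and $y$ separate at exactly one node of the chosen tree. This
node contributes $1$ to the sum in Theorem~\ref{thm:adversary}, and no other node
contributes. Moreover $\sum_i\|\va_{x,i}\|^2\le\lambda^2(2+\ln n)$. A tree that
makes $c$ queries on $y$ contributes at most $Gc$ for its zeros and $Gc$ for its
ones, so $\sum_i\|\va_{y,i}\|^2\le2GK/\lambda^2$. Choose $\lambda$ to make the
two bounds equal.
\end{proof}

The \emph{eccentricity} of a vertex is the largest distance from it to another
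vertex. The \emph{diameter} and the \emph{radius} are the largest and the
smallest eccentricity. The \emph{girth} is the least length of a directed cycle.
All of these may be infinite.

\begin{theorem}\label{thm:diameter}
Fix a finite set $\Gamma$ of positive numbers. The diameter, radius and girth of
an $N$-vertex directed graph with arc lengths in $\Gamma$ can be computed with
$\tilde O(N^{7/4})$ quantum queries to its weighted adjacency matrix.
\end{theorem}

\begin{proof}
Encode the graph by $n=|\Gamma|N^2$ bits, where bit $(u,v,\gamma)$ says that the
arc $u\to v$ is present and has length $\gamma$. Each bit takes $O(1)$ queries.

\emph{One source.} Run Dijkstra's algorithm from a source $s$, with fixed
tie-breaking. Include an extra copy of $s$ that has only the incoming arcs of
$s$. The distance to this copy is the length of a shortest cycle through $s$.
When $u$ is processed, read bit $(u,v,\gamma)$ only if the answer $1$ would
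strictly decrease the tentative distance of $v$. Vertices are processed in
nondecreasing order of distance, so each pair $(v,\gamma)$ yields at most one
answer $1$. We obtain a decision tree $\tau_s$ that sees at most $G=O(N)$ ones
and determines the eccentricity of $s$ and the length of a shortest cycle through
$s$. Let $E_s$ be the set of positions it reads on the actual input.

\emph{Sampling.} Draw $r=\lceil\sqrt N\rceil$ independent uniform sources
$s_1,\dots,s_r$, and run their trees without rereading any bit. This reads at
most $n$ bits and sees at most $rG$ ones. By Lemma~\ref{lem:priced}, we learn the
set $E=E_{s_1}\cup\dots\cup E_{s_r}$ and all its bits with
$O(\sqrt{nrG})=O(N^{7/4})$ queries.

Let $s_0$ be one more independent uniform source. The $r+1$ sets
$E_{s_i}\setminus\bigcup_{j\ne i}E_{s_j}$, with $i$ and $j$ ranging over
$0,\dots,r$, are pairwise disjoint and have the same expected size. Hence
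$\mathbb E\,|E_{s_0}\setminus E|\le n/(r+1)$. By Markov's inequality, with
probability at least $0.99$,
\[
  \sum_{s}|E_s\setminus E|\le K:=100Nn/r=O(N^{5/2}).
\]

\emph{Search.} Substitute the known bits into all trees $\tau_s$. On the actual
input they now make at most $K$ queries in total. By Lemma~\ref{lem:forest}, we
can decide whether some source has its eccentricity, or its shortest cycle
length, above or below a given threshold with
$O(\sqrt{GK\log n})=\tilde O(N^{7/4})$ queries. Each finite answer is a sum of at
most $N$ elements of $\Gamma$, so there are $N^{O(1)}$ possible answers. Binary
search, with the error of each decision reduced by repetition, finds all three
quantities.
\end{proof}

\end{document}
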